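\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lm}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF PARABOLIC REGULARITY\\ OF SPECTRAL FUNCTIONS}\\[1ex]
Claude. Autonomous unpublished manuscript
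\end{center}

{\small\noindent{\bf Abstract.} This paper gives an elementary proof of a theorem of
Mohammadi and Sarabi, which characterizes parabolic regularity of a convex spectral function
through its symmetric function and computes its second subderivative. We compare the
second-order difference quotients of the two functions directly, by means of one explicit
rotation and Jensen's inequality. The proof needs no second-order expansion of eigenvalues and
no calculus of parabolic subderivatives. It also shows that the original assumptions of lower
semicontinuity, relative Lipschitz continuity, and parabolic epi-differentiability can be
dropped, and that the formula for the second subderivative holds for every convex spectral
function, parabolically regular or not.\par}

\section{Introduction}

The subject of this paper is parabolic regularity of spectral functions. A function
$g:\bS^n\to(-\infty,\infty]$ on the real symmetric $n\times n$ matrices is called spectral if
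$g(Q^\top XQ)=g(X)$ for all $X\in\bS^n$ and all orthogonal $Q$. By the spectral theorem, it
can be written as
\begin{equation}\label{spec}
g=\theta\circ\lm\quad\mbox{with}\quad\theta(x):=g(\Diag x),\quad x\in\R^n,
\end{equation}
where $\lm(X)$ lists the eigenvalues of $X$ from largest to smallest. The function $\theta$ is
symmetric, that is, invariant under permutations of the coordinates.

Many properties pass between $\theta$ and $g$. This was shown by Davis \cite{da} for
convexity, by Lewis \cite{l96,l99} for subgradients, and by Lewis and Sendov \cite{ls} for
twice differentiability. Mohammadi and Sarabi \cite{ms23} added parabolic regularity, a notion
from \cite[Definition~13.65]{rw} on which the second-order calculus of \cite{mms,ms20} is
built. Their main result, \cite[Theorem~5.8]{ms23}, assumes that $g$ is convex, lower
semicontinuous, and locally Lipschitz continuous relative to its domain, and makes two
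assertions.
\begin{itemize}[noitemsep,topsep=3pt]
\item[(A)] Let $Y\in\partial g(X)$. Parabolic regularity of $\theta$ at $\lm(X)$ for $\lm(Y)$,
together with its parabolic epi-differentiability at $\lm(X)$, implies parabolic regularity of
$g$ at $X$ for $Y$, as well as formula \eqref{main} below for the second subderivative on the
critical cone.
\item[(B)] Parabolic regularity of $g$ at $X$, together with its parabolic
epi-differentiability there, implies parabolic regularity of $\theta$ at $\lm(X)$.
\end{itemize}

The proof in \cite{ms23} treats \eqref{spec} as a composition. From Torki's second-order
expansions of eigenvalues \cite{t}, it derives chain rules for subderivatives, second-order
tangent sets, and parabolic subderivatives. It then constructs a matrix at which the
second-order directional derivative of $\lm$ takes a prescribed value, and it obtains (B) from
the composite theory of \cite{ms20}. He, Kan, and Song \cite{hks} followed this route for
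functions of singular values. More recently, Ding, Sarabi, and Wang \cite[Theorem~3.4]{dsw}
characterized twice epi-differentiability of spectral functions without convexity. They
obtained the corresponding formula on the domain of the second subderivative when $\theta$ is
twice epi-differentiable and locally Lipschitz continuous relative to its domain. Their argument
also starts from an expansion in \cite{t}.

Our approach is to use the invariance of $g$ in place of the expansions of $\lm$. For a
critical direction $H$, a rotation $e^{tA}$ makes $X+tH$ diagonal up to $O(t^2)$ in a suitable
basis. The rotation does not change the value of $g$, so it affects only the linear term of the
second-order difference quotient, and this effect is exactly the sum in \eqref{main}. After the
rotation, deleting the off-diagonal entries cannot increase $g$. These two observations give
(A), (B), and the formula together, with convexity as the only standing assumption. The only
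facts about eigenvalues that we quote are the spectral theorem and the Lipschitz continuity of
$\lm$.

The individual tools are classical. The rotation is the first step of degenerate perturbation
theory, known in physics as the Schrieffer--Wolff transformation \cite{sw}. The inequality for
the diagonal goes back to Schur and Davis \cite{da}, and its proof by averaging is standard;
see \cite{bh00}. Closest in spirit is \cite[Section~5]{dk}, where Drusvyatskiy and Kempton
derive the Hessian of a ${\cal C}^2$ spectral function from tangents to orbits. Our
contribution is to apply these tools to nonsmooth difference quotients, with errors of the
order that parabolic regularity allows.

Section~\ref{s2} fixes the notation. Section~\ref{s3} selects a basis adapted to a critical
direction. Section~\ref{s4} contains the comparison of difference quotients and the main
theorem, followed by an example and a consequence for twice epi-differentiability.

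\section{Notation}\label{s2}

We give $\bS^n$ the inner product $\la X,Y\ra=\tr(XY)$ and the associated norm. We write
$\bO^n$ for the orthogonal group, $[A,B]:=AB-BA$ for the commutator, and $Z^\dagger$ for the
Moore--Penrose inverse. The diagonal matrix with diagonal $x\in\R^n$ is $\Diag x$, and the
diagonal of a matrix $Z$ is $\diag Z\in\R^n$. For an index set $\al$, the matrix $Z_\al$
consists of the columns of $Z$ indexed by $\al$, and $Z_{\al\al}$ is the corresponding
principal submatrix. For $X\in\bS^n$ with distinct eigenvalues $\mu_1>\cdots>\mu_r$, put
\begin{gather*}
\Lambda(X):=\Diag\lm(X),\qquad \bO^n(X):=\{U\in\bO^n\mid U^\top XU=\Lambda(X)\},\\
\al_m:=\{i\mid\lm_i(X)=\mu_m\},\quad m=1,\ldots,r.
\end{gather*}
The one-sided directional derivative of $\lm$ at $X$ in the direction $H$ is denoted by
$\lm'(X;H)$. Weyl's perturbation theorem \cite[Corollary~III.2.6]{bh97} gives
\begin{equation}\label{weyl}
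|\lm_i(Z)-\lm_i(Z')|\le\|Z-Z'\|\quad\mbox{for all }Z,Z'\in\bS^n,\ i=1,\ldots,n.
\end{equation}

Let $f$ be a convex function from a Euclidean space to $(-\infty,\infty]$, finite at $x$, and
let $\partial f(x)$ be its subdifferential in the sense of convex analysis. Its subderivative
at $x$ and its critical cone at $x$ for $v\in\partial f(x)$ are
\[
\rd f(x)(w):=\liminf_{t\dn0,\;w'\to w}\frac{f(x+tw')-f(x)}{t},\qquad
K_f(x,v):=\{w\mid\rd f(x)(w)=\la v,w\ra\}.
\]
The subgradient inequality implies that
\begin{equation}\label{sub}
\la v,w\ra\le\rd f(x)(w)\quad\mbox{for all }v\in\partial f(x)\mbox{ and all }w.
\end{equation}

From now on, $g:\bS^n\to(-\infty,\infty]$ is a convex spectral function and $\theta$ is given
by \eqref{spec}. This covers the setting of \cite{ms23}, because a lower semicontinuous convex
function that is finite somewhere never takes the value $-\infty$. For $Q\in\bO^n$, the map
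$Z\mapsto Q^\top ZQ$ is a linear isometry that preserves $g$ and $\lm$. Hence the notions
above, and the second-order notions of Section~\ref{s4}, are preserved when all the matrices
involved are conjugated by the same $Q$. We call this a \emph{change of basis}.

\section{Critical Directions of Spectral Functions}\label{s3}

This section provides the basis in which the main computation takes place. We start with a form
of Theobald's equality condition in Fan's trace inequality \cite{th}, and include its
well-known variational proof (cf.\ \cite{l99}).

\begin{Lemma}[simultaneous ordered diagonalization]\label{order}
If $B,C\in\bS^p$ satisfy $\la B,QCQ^\top\ra\le\la B,C\ra$ for all $Q\in\bO^p$, then
$\bO^p(B)\cap\bO^p(C)\ne\emptyset$.
\end{Lemma}

\begin{proof}
The matrix $A:=[B,C]$ is skew-symmetric, so $e^{sA}$ is orthogonal and
$s\mapsto\la B,e^{sA}Ce^{-sA}\ra$ is maximal at $s=0$. Its derivative there is
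$\la B,[A,C]\ra=\tr(A^\top A)$, whence $A=0$. Since $B$ and $C$ commute, after a common
orthogonal conjugation we have $B=\Diag b$ and $C=\Diag c$, with the pairs $(b_i,c_i)$ in
nonincreasing lexicographic order. Taking a transposition for $Q$ gives
$(b_i-b_j)(c_i-c_j)\ge0$. For $i<j$, this inequality yields $c_i\ge c_j$ if $b_i>b_j$, and the
ordering yields it if $b_i=b_j$. Thus both $b$ and $c$ are nonincreasing.
\end{proof}

The first claim below is due to Lewis \cite{l96}, and the second is one direction of
\cite[Proposition~5.4]{ms23}. Both follow from invariance, without a chain rule.

\begin{Proposition}[basis adapted to a critical direction]\label{basis}
Let $Y\in\partial g(X)$. Then $\bO^n(X)\cap\bO^n(Y)\neq\emptyset$. For each $H\in K_g(X,Y)$,
this set contains a matrix $U$ such that every block $U_{\al_m}^\top HU_{\al_m}$ is diagonal
with nonincreasing diagonal entries.
\end{Proposition}

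\begin{proof}
For $Q\in\bO^n$ we have $\la Y,QXQ^\top-X\ra\le g(QXQ^\top)-g(X)=0$, so Lemma~\ref{order} gives
the first claim. By a change of basis, we may now assume that $X=\Lambda(X)$ and
$Y=\Lambda(Y)$.

Fix $m$ and $R\in\bO^{|\al_m|}$, and let $Q\in\bO^n$ act as $R$ on the coordinates in $\al_m$
and as the identity on the others. Then $QXQ^\top=X$, so \eqref{sub} and invariance give
\[
\la Y,QHQ^\top\ra\le\rd g(X)(QHQ^\top)=\rd g(X)(H)=\la Y,H\ra.
\]
As $Y$ is diagonal, this says that
$\la Y_{\al_m\al_m},RH_{\al_m\al_m}R^\top\ra\le\la Y_{\al_m\al_m},H_{\al_m\al_m}\ra$.
Lemma~\ref{order} provides
$V_m\in\bO^{|\al_m|}(Y_{\al_m\al_m})\cap\bO^{|\al_m|}(H_{\al_m\al_m})$. Conjugation by $V_m$
fixes $X_{\al_m\al_m}=\mu_mI$. It also fixes $Y_{\al_m\al_m}$, which is already diagonal and
ordered. So we can take for $U$ the block diagonal matrix with blocks $V_1,\ldots,V_r$.
\end{proof}

\section{Parabolic Regularity of Spectral Functions}\label{s4}

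We now turn to second-order properties. For a convex function $f$, finite at $x$, the
second-order difference quotients and the second subderivative at $x$ for $v$ are
\[
\Delta_t^2f(x,v)(w):=\frac{f(x+tw)-f(x)-t\la v,w\ra}{\frac12t^2},\qquad
\rd^2f(x,v)(w):=\liminf_{t\dn0,\;w'\to w}\Delta_t^2f(x,v)(w').
\]
Let us say that a sequence $(t_k,w_k)$ \emph{realizes} $\rd^2f(x,v)(w)$ if $t_k\dn0$,
$w_k\to w$, and $\Delta^2_{t_k}f(x,v)(w_k)\to\rd^2f(x,v)(w)$. We call it \emph{parabolic} if,
in addition, $\|w_k-w\|=O(t_k)$. In these terms, \cite[Definition~5.1]{ms23} reads as follows.

\begin{Definition}[parabolic regularity]
The function $f$ is parabolically regular at $x$ for $v\in\partial f(x)$ if $\rd^2f(x,v)(w)$ is
realized by a parabolic sequence whenever $\rd^2f(x,v)(w)<\infty$. It is parabolically regular
at $x$ if this holds for all $v\in\partial f(x)$.
\end{Definition}

Only critical directions matter here. Indeed, along a sequence realizing a finite value, the
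quotient $(f(x+t_kw_k)-f(x))/t_k$ tends to $\la v,w\ra$. For $v\in\partial f(x)$, this and
\eqref{sub} show that
\begin{equation}\label{dom}
\rd^2f(x,v)(w)<\infty\quad\Longrightarrow\quad w\in K_f(x,v).
\end{equation}

Our first step is to pass from a matrix to its diagonal. In the next two results, the
components of $x$ and $y$ may be in any order.

\begin{Lemma}[passing to the diagonal]\label{pinch}
Let $X=\Diag x$ and $Y=\Diag y$ with $\theta(x)$ finite. For all $t>0$ and $W\in\bS^n$,
\begin{equation}\label{jensen}
\Delta_t^2g(X,Y)(W)\ge\Delta_t^2\theta(x,y)(\diag W),
\end{equation}
with equality if $W$ is diagonal. In particular, $Y\in\partial g(X)$ if and only if
$y\in\partial\theta(x)$.
\end{Lemma}

\begin{proof}
For $Z\in\bS^n$, the matrix $\Diag(\diag Z)$ is the average of $SZS$ over the $2^n$ diagonal
matrices $S$ with diagonal entries $\pm1$. Convexity and invariance therefore give
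$g(Z)\ge\theta(\diag Z)$, with equality for diagonal $Z$. Apply this to $Z=X+tW$ and use
$\la Y,W\ra=\la y,\diag W\ra$. The last claim follows because $v\in\partial f(x)$ means that
$\Delta_1^2f(x,v)\ge0$ everywhere.
\end{proof}

The next result is the core of the proof.

\begin{Proposition}[comparison of second subderivatives]\label{key}
Let $X=\Diag x$ and $Y=\Diag y$ with $y\in\partial\theta(x)$. Suppose that $H\in\bS^n$ satisfies
\begin{equation}\label{adapt}
H_{ij}=0\quad\mbox{whenever }i\ne j\mbox{ and }x_i=x_j,
\end{equation}
and put $h:=\diag H$. Then
\begin{equation}\label{coord}
\rd^2g(X,Y)(H)=\rd^2\theta(x,y)(h)+\sigma,\quad\mbox{where}\quad
\sigma:=2\sum_{i,j:\;x_i\ne x_j}\frac{y_iH_{ij}^2}{x_i-x_j}.
\end{equation}
Moreover, any sequence realizing one of these two second subderivatives can be converted into a
sequence, with the same $t_k$, realizing the other. The conversion takes parabolic sequences to
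parabolic sequences.
\end{Proposition}

\begin{proof}
Put $D:=\Diag h$. Define a skew-symmetric matrix $A$ by $A_{ij}:=H_{ij}/(x_i-x_j)$ if
$x_i\ne x_j$ and $A_{ij}:=0$ otherwise. By \eqref{adapt}, we have $[A,X]=D-H$. For $t>0$,
define $\Phi_t:\bS^n\to\bS^n$ by
\begin{equation}\label{phi}
X+t\,\Phi_t(W)=e^{tA}(X+tW)e^{-tA}.
\end{equation}
Since $e^{tA}$ is orthogonal, $\Phi_t$ is a bijective affine isometry, and
$g(X+t\Phi_t(W))=g(X+tW)$. The latter equality gives
\begin{equation}\label{ident}
\Delta_t^2g(X,Y)(W)=\Delta_t^2g(X,Y)\big(\Phi_t(W)\big)+\frac2t\la Y,\Phi_t(W)-W\ra.
\end{equation}
Expanding the exponentials in \eqref{phi}, we get, uniformly for $W$ in bounded sets,
\begin{align}
\Phi_t(W)&=W+[A,X]+t[A,W]+\tfrac t2[A,[A,X]]+O(t^2)\nonumber\\
&=W+D-H+\tfrac t2[A,\,2W+D-H]+O(t^2).\label{taylor}
\end{align}
In particular,
\begin{equation}\label{near}
\Phi_t(H)=D+O(t).
\end{equation}
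Because $Y$ is diagonal, $\la Y,D-H\ra=0$. Hence \eqref{taylor} also shows that, as $t\dn0$ and
$W\to H$,
\begin{equation}\label{limit}
\frac2t\la Y,\Phi_t(W)-W\ra\;\longrightarrow\;\la Y,[A,H+D]\ra
=2\sum_{i,j}y_iA_{ij}(H+D)_{ij}=\sigma.
\end{equation}

Now let $t_k\dn0$. Given $H_k\to H$, set $h_k:=\diag\Phi_{t_k}(H_k)$. Since $\Phi_{t_k}$ is an
isometry, \eqref{near} gives
\begin{equation}\label{rate1}
\|h_k-h\|\le\|\Phi_{t_k}(H_k)-D\|\le\|H_k-H\|+O(t_k),
\end{equation}
so $h_k\to h$. By \eqref{ident}, \eqref{limit}, and \eqref{jensen},
\begin{equation}\label{val1}
\Delta_{t_k}^2g(X,Y)(H_k)\ge\Delta_{t_k}^2\theta(x,y)(h_k)+\sigma+o(1).
\end{equation}
Conversely, given $h_k\to h$, set $H_k:=\Phi_{t_k}^{-1}(\Diag h_k)$. Then
\begin{equation}\label{rate2}
\|H_k-H\|=\|\Diag h_k-\Phi_{t_k}(H)\|\le\|h_k-h\|+O(t_k),
\end{equation}
so $H_k\to H$. By \eqref{ident}, \eqref{limit}, and the equality case of \eqref{jensen},
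\begin{equation}\label{val2}
\Delta_{t_k}^2g(X,Y)(H_k)=\Delta_{t_k}^2\theta(x,y)(h_k)+\sigma+o(1).
\end{equation}

Applying \eqref{val1} to a sequence realizing $\rd^2g(X,Y)(H)$ proves ``$\ge$'' in
\eqref{coord}. Applying \eqref{val2} to a sequence realizing $\rd^2\theta(x,y)(h)$ proves
``$\le$''. In either case, \eqref{coord} then shows that the upper limit of the quotients along
the new sequence is at most the other second subderivative. Their lower limit is at least that
value by definition, so the new sequence realizes it. Finally, \eqref{rate1} and \eqref{rate2}
show that parabolic sequences remain parabolic.
\end{proof}

Combining the two propositions gives the main theorem. Its parts (a) and (b) contain assertion
(A) of the introduction, and part (c) contains (B).

\begin{Theorem}[parabolic regularity of convex spectral functions]\label{thm}
Let $g=\theta\circ\lm$ be a convex spectral function that is finite at $X$, and let
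$\mu_1>\cdots>\mu_r$ be the distinct eigenvalues of $X$.
\begin{itemize}[topsep=3pt,itemsep=2pt]
\item[\rm(a)] If $Y\in\partial g(X)$, then $\lm(Y)\in\partial\theta(\lm(X))$, and for all
$H\in K_g(X,Y)$ and $U\in\bO^n(X)\cap\bO^n(Y)$,
\begin{equation}\label{main}
\begin{split}
\rd^2g(X,Y)(H)={}&\rd^2\theta\big(\lm(X),\lm(Y)\big)\big(\lm'(X;H)\big)\\
&+2\sum_{m=1}^r\big\la\Lambda(Y)_{\al_m\al_m},\,
U_{\al_m}^\top H(\mu_mI-X)^\dagger HU_{\al_m}\big\ra.
\end{split}
\end{equation}
\item[\rm(b)] If $Y\in\partial g(X)$, then $g$ is parabolically regular at $X$ for $Y$ if and
only if $\theta$ is parabolically regular at $\lm(X)$ for $\lm(Y)$.
\item[\rm(c)] The function $g$ is parabolically regular at $X$ if and only if $\theta$ is
parabolically regular at $\lm(X)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Put $x:=\lm(X)$. To prove (a), put $y:=\lm(Y)$. The first claim of Proposition~\ref{basis}
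gives $\Diag y\in\partial g(\Diag x)$, so $y\in\partial\theta(x)$ by Lemma~\ref{pinch}. The
$m$th inner product in \eqref{main} equals $\la YP_m,H(\mu_mI-X)^\dagger H\ra$, where
$P_m:=U_{\al_m}U_{\al_m}^\top$ is the orthogonal projector onto $\ker(X-\mu_mI)$. It is
therefore independent of $U$, and we may use the matrix $U$ that Proposition~\ref{basis}
provides for $H$. After the corresponding change of basis, we have $U=I$, $X=\Diag x$, and
$Y=\Diag y$; moreover, $H$ satisfies \eqref{adapt} and $h:=\diag H$ is nonincreasing on each
$\al_m$.

Proposition~\ref{key} now applies, and it remains to match \eqref{coord} with \eqref{main}. The
last term of \eqref{main} is
\[
2\sum_{m=1}^r\sum_{i\in\al_m}y_i\sum_{j\notin\al_m}\frac{H_{ij}^2}{\mu_m-x_j}=\sigma.
\]
The vector $x+th$ is nonincreasing for small $t>0$, so \eqref{phi}, \eqref{near}, and
\eqref{weyl} give
\[
\lm(X+tH)=\lm\big(\Diag(x+th)+O(t^2)\big)=x+th+O(t^2).
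\]
Thus $\lm'(X;H)=h$, which proves (a).

Next, let $\theta$ be parabolically regular at $x$ for $y$, and let $\rd^2g(X,Y)(H)<\infty$.
Then $H\in K_g(X,Y)$ by \eqref{dom}, so we may choose the basis as above. By \eqref{coord}, the
value $\rd^2\theta(x,y)(h)$ is finite, and hence is realized by a parabolic sequence.
Proposition~\ref{key} converts this sequence into a parabolic one realizing $\rd^2g(X,Y)(H)$.
This proves the ``if'' part of (b) and, as $Y\in\partial g(X)$ was arbitrary, that of (c).

For the ``only if'' parts, let $v\in\partial\theta(x)$, so that
$\Diag v\in\partial g(\Diag x)$ by Lemma~\ref{pinch}. For every $h\in\R^n$, the matrix
$H=\Diag h$ satisfies \eqref{adapt} and has $\sigma=0$. Proposition~\ref{key} therefore shows
that parabolic regularity of $g$ at $\Diag x$ for $\Diag v$ implies that of $\theta$ at $x$ for
$v$. After a change of basis, the choice $v=\lm(Y)$ completes (b), and letting $v$ range over
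$\partial\theta(x)$ completes (c).
\end{proof}

The assumptions that we have dropped exclude some familiar functions, as the next example shows.

\begin{Example}[failure of parabolic epi-differentiability]
Let $\theta(x)=\sum_i|x_i|^{3/2}$, so that $g(X)=\tr|X|^{3/2}$. Fix $x$ and put
$y=\nabla\theta(x)$. The quotient $\Delta_t^2\theta(x,y)(w')$ is a sum over the coordinates. If
$x_i\ne0$, the $i$th term tends to $\frac34|x_i|^{-1/2}w_i^2$ as $t\dn0$ and $w'\to w$. If
$x_i=0$, it equals $2|w_i'|^{3/2}/\sqrt t$. Hence $\rd^2\theta(x,y)(w)$ is finite exactly when
$w_i=0$ for all $i$ with $x_i=0$, and it is then realized with $w_k=w$. By
Theorem~\ref{thm}, $g$ is parabolically regular everywhere and \eqref{main} holds.

At a singular matrix $X$, \cite[Theorem~5.8]{ms23} does not apply. If $x_i=0$ and $e_i$ is the
$i$th unit vector, then, uniformly for bounded $z$,
\[
\theta(x+te_i+\tfrac12t^2z)-\theta(x)-t\,\rd\theta(x)(e_i)=t^{3/2}+O(t^2).
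\]
Dividing by $\frac12t^2$ shows that the parabolic subderivative of $\theta$ at $x$ for $e_i$ is
identically $\infty$, which the definition of parabolic epi-differentiability in \cite{ms23}
rules out.
\end{Example}

We finish with twice epi-differentiability. A function $f$ has this property at $x$ for $v$ if,
for every $w$ and every $t_k\dn0$, some sequence $(t_k,w_k)$ realizes $\rd^2f(x,v)(w)$. For
lower semicontinuous $g$, the equivalence below was deduced in \cite[Section~5]{ms23} from a
theorem on proximal mappings; see \cite[Theorem~3.4]{dsw} for nonconvex functions. It also
follows from our argument.

\begin{Corollary}[twice epi-differentiability]
Let $g=\theta\circ\lm$ be a convex spectral function and let $Y\in\partial g(X)$. Then $g$ is
twice epi-differentiable at $X$ for $Y$ if and only if $\theta$ is twice epi-differentiable at
$\lm(X)$ for $\lm(Y)$.
\end{Corollary}

\begin{proof}
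If $\rd^2f(x,v)(w)=\infty$, then $(t_k,w)$ realizes it for every $t_k\dn0$. For finite values,
the proof of Theorem~\ref{thm}(b) applies with a prescribed sequence $t_k$ in place of the
parabolic condition, because the conversions in Proposition~\ref{key} do not change $t_k$.
\end{proof}

\section{Conclusion and Future Research}

In a basis adapted to a critical direction, the identity \eqref{ident} and the inequality
\eqref{jensen} convert realizing sequences for $g$ into realizing sequences for $\theta$ and
back, with an error $O(t_k)$. This one fact accounts for the formula for the second
subderivative and for the equivalences concerning parabolic regularity and twice
epi-differentiability.

Convexity entered only through the subgradient inequality and Lemma~\ref{pinch}; the identity
\eqref{ident} holds for every spectral function. It is therefore natural to ask whether the
method also yields the nonconvex version of Theorem~\ref{thm} proposed in \cite{ms23,dsw}, and
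whether two-sided rotations shorten the treatment of singular values in \cite{hks}. We have not
pursued these questions here.

\end{document}
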